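# On the Instability of Differential Temporal Difference Learning without Local Clocks: A Short Proof

Claude

*Autonomous unpublished manuscript*

## Abstract

The stability of an average-reward reinforcement learning algorithm can depend on the clock that indexes its learning rate. Antrobius and Zhang (2026) show that the ODE of differential temporal difference (TD) learning with a global clock can lose stability and then regain it as a hyperparameter $\eta$ grows. This work gives a short proof of their result, with the same numbers of states and the same exact stability regions. The key observation is that a layered chain yields a companion matrix whose coefficients are read off from the layer sizes. The same observation gives a counterexample with 13 states instead of 25, and another in which stability never returns. We also derive their two general theorems on the stability region from one elementary argument.

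## 1 Introduction

A tabular reinforcement learning (RL) algorithm can index its learning rate in two ways. A local clock counts the visits to the current state, and a global clock counts all time steps. Classical convergence proofs often use the former (Tsitsiklis, 1994; Abounadi et al., 2001), while implementations mostly use the latter.

For differential TD, Wan et al. (2021) prove convergence with a local clock for every $\eta>0$. Blaser et al. (2026) prove convergence with a global clock for small $\eta$. Is a restriction on $\eta$ really needed? Antrobius and Zhang (2026) show that, for the associated ODE, it is. For each integer $m>22$, they give an instance with $m+2$ states that is stable exactly when

$$
\eta\in(0,\varepsilon)\cup(3\varepsilon,\infty),\qquad \varepsilon\doteq\frac{m-22}{m^2+m-2}. \tag{1}
$$

Their proof splits the space into two invariant subspaces and transports the problem to one of them. It then computes an adjugate, applies the matrix determinant lemma, and invokes the Routh–Hurwitz criterion.

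The main contribution of this work is a proof of (1) that replaces these computations by counting. We use the behavior distribution and its two successive images under the chain as a basis. In this basis the matrix of interest is already in companion form, and its coefficients come from the coordinate sums $1,1,22$ of the three vectors. One evaluation of the resulting cubic decides stability. The whole argument consists of the identity (3) and the proof of Example 4.4.

We also shorten the general theory. The maximal stability threshold and the shape of the stability region both follow from Theorem 4.3, whose proof needs neither the implicit function theorem nor Hurwitz determinants.

## 2 Background

Consider a finite Markov decision process (MDP) with $n$ states, a target policy $\pi$, and a behavior policy $\mu$ that covers $\pi$. Let $P_\pi$ be the target transition matrix. Let $d_\mu$ be the stationary distribution of the behavior chain, and let $D_\mu\doteq\operatorname{diag}(d_\mu)$. We write $e$ for the all-one vector.

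Differential TD keeps a value estimate $v_t$ and an average-reward estimate $\hat J_t$. With a global clock, it performs

$$
\begin{aligned}
\delta_t&=R_{t+1}-\hat J_t+v_t(S_{t+1})-v_t(S_t),\\
v_{t+1}(S_t)&=v_t(S_t)+\alpha_t\rho_t\delta_t,\\
\hat J_{t+1}&=\hat J_t+\eta\alpha_t\rho_t\delta_t,
\end{aligned}
$$

and leaves the other entries of $v_t$ unchanged. Here $\alpha_t$ is the learning rate and $\rho_t$ is the importance sampling ratio. The associated ODE (Blaser et al., 2026) is $\dot x=-A_\eta x$, where

$$
A_\eta\doteq D_\mu(I-P_\pi+\eta ee^\top).
$$

With a local clock, the factor $D_\mu$ is absent.

**Definition 2.1.** A matrix is *positive stable* if its spectrum lies in the open right half plane. The *stability region* is $\Pi\doteq\{\eta>0: A_\eta\text{ is positive stable}\}$.

The ODE is globally asymptotically stable exactly when $\eta\in\Pi$. As in Antrobius and Zhang (2026), the results proved below concern this ODE.

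## 3 Where Does the Instability Come From?

We begin with a reduction taken from the construction of Antrobius and Zhang (2026). Choose a row-stochastic matrix $Q$, a positive probability vector $d_\mu$, and a number $0<\varepsilon\le\min_s d_\mu(s)$. At state $s$, let the target chain follow $Q$ with probability $\varepsilon/d_\mu(s)$ and stay put otherwise. That is,

$$
P_\pi\doteq I-\varepsilon D_\mu^{-1}(I-Q). \tag{2}
$$

With $\tau\doteq\eta/\varepsilon$, we get

$$
A_\eta=\varepsilon(I-M),\qquad M\doteq Q-\tau d_\mu e^\top. \tag{3}
$$

So $A_\eta$ is positive stable if and only if every eigenvalue of $M$ has real part less than $1$.

Every such pair $(P_\pi,d_\mu)$ arises from an MDP. Take two actions with transition matrices $P_\pi$ and $(ed_\mu^\top-\varepsilon P_\pi)/(1-\varepsilon)$. Let $\pi$ always take the first action, and let $\mu$ take it with probability $\varepsilon$. The behavior transition matrix is then $ed_\mu^\top$.

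If we only want one unstable instance, we can now write down an eigenvector.

**Example 3.1 (Thirteen States).** *There is an instance with 13 states, and with all entries of $P_\pi$ and $d_\mu$ positive, such that for some $\eta>0$ the matrix $A_\eta$ has an eigenvalue with negative real part.*

*Proof.* Take states $a_1,\dots,a_{11},b,c$, and let $Q$ move $a_i\to b\to c\to c$. Set $\tau=1$, and for the moment put all the mass of $d_\mu$ on $c$. For $x=(1,\dots,1,z,z^2)^\top$, we have

$$
Mx=(z,\dots,z,\;z^2,\;-z-11)^\top .
$$

Thus $Mx=zx$ whenever $z^3+z+11=0$. This cubic is positive at $-2$, so it has a real root below $-2$. Its roots sum to zero, so another root has real part greater than $1$.

By continuity, such an eigenvalue persists when we mix $d_\mu$ and each row of $Q$ with a small amount of the uniform distribution. Now apply (2) and (3) with $\eta=\varepsilon=\min_s d_\mu(s)$. ∎

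The mechanism is that **$Q$ shifts the layers and $e^\top$ counts their states, so the layer sizes become the coefficients of a polynomial**. The next section uses this mechanism without a perturbation to obtain exact stability regions.

## 4 Counterexamples

We first describe $\Pi$ in general and then compute it for two families. The examples do not depend on the general results.

**Assumption 4.1.** $P_\pi$ is irreducible and every entry of $d_\mu$ is positive.

Let $L\doteq D_\mu(I-P_\pi)$, so that $A_\eta=L+\eta d_\mu e^\top$. We use the following standard maximum principle.

**Lemma 4.2.** *Under Assumption 4.1, suppose $Lx=\lambda x$ with $x\ne0$ and $\operatorname{Re}\lambda\le0$. Then $\lambda=0$ and $x$ is a multiple of $e$.*

*Proof.* Scale $x$ so that an entry of largest modulus equals $1$. At any state with $x(s)=1$,

$$
\sum_{s'}P_\pi(s,s')x(s')=1-\lambda/d_\mu(s).
$$

The left side is an average of points in the closed unit disc, and the right side has real part at least $1$. Hence $\lambda=0$, and $x(s')=1$ whenever $P_\pi(s,s')>0$. Irreducibility gives $x=e$. ∎

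In particular, $g(z)\doteq e^\top(zI-L)^{-1}d_\mu$ is defined at $z=i\omega$ for all $\omega>0$. Put

$$
E\doteq\{\eta>0:\ \eta\, g(i\omega)=1\text{ for some }\omega>0\},\qquad \eta_*\doteq\inf E,
$$

where $\inf\emptyset=\infty$.

**Theorem 4.3 (Threshold and Stability Region).** *Under Assumption 4.1, the set $E$ is finite, and $\Pi$ is a union of connected components of $(0,\infty)\setminus E$, one of which is $(0,\eta_*)$.*

Thus $A_\eta$ is positive stable for $0<\eta<\eta_*$, and it is not positive stable at $\eta_*$ if $\eta_*<\infty$. Moreover, $\Pi$ is a finite union of open intervals. These statements contain Theorems 4.3 and 4.4 of Antrobius and Zhang (2026).

*Proof.* Let $d_\pi$ be the stationary distribution of $P_\pi$, and let $\ell\doteq D_\mu^{-1}d_\pi$. Then $\ell^\top A_\eta=\eta e^\top$, so every eigenpair $(\lambda,x)$ of $A_\eta$ satisfies

$$
\lambda\,\ell^\top x=\eta\, e^\top x. \tag{4}
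$$

First, $A_\eta$ has an eigenvalue on the imaginary axis exactly when $\eta\in E$. Let $(\lambda,x)$ be an eigenpair with $\operatorname{Re}\lambda=0$. If $e^\top x=0$, then $Lx=\lambda x$, and Lemma 4.2 makes $x$ a nonzero constant vector with sum zero. So $e^\top x\neq0$, and (4) gives $\lambda\ne0$. After conjugating if necessary, $\lambda=i\omega$ with $\omega>0$. Summing the entries of $x=\eta(e^\top x)(i\omega I-L)^{-1}d_\mu$ gives $\eta g(i\omega)=1$. Conversely, if $\eta g(i\omega)=1$, then $(i\omega I-L)^{-1}d_\mu$ is an eigenvector with eigenvalue $i\omega$.

Second, $E$ is finite. The function $\operatorname{Im}g(i\omega)$ is rational in $\omega$. It is not identically zero, because $i\omega g(i\omega)\to e^\top d_\mu=1$ as $\omega\to\infty$. So it has finitely many zeros, and each contributes at most one point to $E$.

The smallest real part of an eigenvalue of $A_\eta$ is continuous in $\eta$. It is nonpositive on $E$ and nonzero off $E$. Hence $\Pi$ is a union of components of $(0,\infty)\setminus E$.

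Finally, suppose the component $(0,\eta_*)$ is not in $\Pi$. Then there are $\eta_k\downarrow0$ and eigenpairs $(\lambda_k,x_k)$ of $A_{\eta_k}$ with $\operatorname{Re}\lambda_k\le0$ and $\|x_k\|=1$. These pairs are bounded, so a subsequence converges to an eigenpair of $L$. By Lemma 4.2, the limiting vector is a nonzero multiple of $e$. Along this subsequence, (4) gives

$$
\frac{\lambda_k}{\eta_k}=\frac{e^\top x_k}{\ell^\top x_k}\longrightarrow\frac{n}{\ell^\top e}>0,
$$

which contradicts $\operatorname{Re}\lambda_k\le0$. ∎

Up to a positive factor, the local-clock matrix is the case $d_\mu=e/n$. There $g(z)=1/z$, so $E$ is empty and every $\eta>0$ is stable. With a global clock, we have the following main result.

**Example 4.4 (Counterexample; Antrobius and Zhang, 2026, Example 4.5).** *For every integer $m>22$, there are a positive probability vector $d_\mu$ and an irreducible, aperiodic, row-stochastic matrix $P_\pi$ on $m+2$ states such that $A_\eta$ is positive stable if and only if (1) holds.*

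*Proof.* Let $u_0,u_1,u_2$ be the indicator vectors of the layers $\{c\}$, $\{b\}$, $\{a_1,\dots,a_m\}$. Let $Q$ move $a_i\to b\to c$, and from $c$ to a uniformly chosen $a_i$. Put

$$
\theta\doteq\frac{21}{m-1}=1-(m+2)\varepsilon,\qquad d_j\doteq\varepsilon e+\theta u_j .
$$

The matrix $Q$ fixes $e$ and maps $u_0\mapsto u_1\mapsto u_2\mapsto u_0$, so it maps $d_0\mapsto d_1\mapsto d_2\mapsto d_0$. The sums $e^\top d_j=1+\theta(e^\top u_j-1)$ are $1,1,22$.

Take $d_\mu\doteq d_0$ and define $P_\pi$ by (2). This only adds a self-loop at $c$ to the chain $Q$, so $P_\pi$ is irreducible and aperiodic.

The $d_j$ form a basis of $V\doteq\operatorname{span}\{u_0,u_1,u_2\}$, since their span contains $d_0+d_1+d_2=(3\varepsilon+\theta)e$ and hence each $u_j$. Every column of $M=Q-\tau d_0e^\top$ lies in $V$, so the nonzero eigenvalues of $M$ are those of $M|_V$. Since $Md_j=Qd_j-\tau(e^\top d_j)d_0$, in this basis

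$$
M|_V=\begin{pmatrix}-\tau&-\tau&1-22\tau\\1&0&0\\0&1&0\end{pmatrix}.
$$

This is the companion matrix of $f(z)\doteq z^3+\tau z^2+\tau z+22\tau-1$.

By (3), it remains to decide when the roots $z_1,z_2,z_3$ of $f$ all have real part less than $1$. Real roots always do, because $f>0$ on $[1,\infty)$. The roots sum to $-\tau$, so

$$
\prod_{j<k}(z_j+z_k-2)=f(-\tau-2)=-3(\tau-1)(\tau-3).
$$

If all roots are real, the product is negative. If $z_1$ is real and $z_3=\bar z_2$ is not, the product equals $2|z_1+z_2-2|^2(\operatorname{Re}z_2-1)$. In both cases, stability is equivalent to the product being negative, that is, to $\tau<1$ or $\tau>3$. ∎

The proof also explains the constants. The sum $22$ places the two crossings at $\tau=1$ and $\tau=3$. This fixes $\theta$, and the formula for $\varepsilon$ just normalizes $d_0$.

Since the coefficients are obtained by counting, it is easy to add a layer. Doing so removes the return to stability.

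**Example 4.5 (Stability Need Not Return).** *There is an instance with 25 states, with $d_\mu$ positive and $P_\pi$ irreducible and aperiodic, such that $\Pi=\big(0,(\sqrt{41}-5)/2100\big)$.*

*Proof.* Repeat the construction with the cycle $a_i\to b'\to b\to c\to a_i$ and $22$ states $a_i$. Take $\theta=20/21$ and $\varepsilon=(1-\theta)/25=1/525$. The four vectors $d_j$ have sums $1,1,1,21$. As before, they form a basis of a space containing the columns of $M$, and on this space $M$ is the companion matrix of

$$
f(z)=z^4-1+\tau(z^3+z^2+z+21).
$$

We have

$$
f(1+w)=w^4+(4+\tau)w^3+(6+4\tau)w^2+(4+6\tau)w+24\tau .
$$

By the Routh–Hurwitz criterion (Gantmacher, 1959, Chapter XV), a quartic $w^4+c_1w^3+c_2w^2+c_3w+c_4$ with positive coefficients has all roots in the open left half plane if and only if $c_1c_2c_3-c_3^2-c_1^2c_4>0$. Here this quantity is $40(2-5\tau-2\tau^2)$. For $\tau>0$, it is positive exactly when $\tau<(\sqrt{41}-5)/4$. ∎

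## 5 Related Work

This work builds directly on Antrobius and Zhang (2026), whose proof of (1) is the only earlier one we know. The matrices in Example 4.4, the rescaling (2), and the two-action MDP are theirs. They also reach the same cubic on the same three-dimensional space. The proofs differ in two ways. First, they use the layer indicators as a basis, in which the rank-one term affects all nine entries. In the basis $d_0,d_1,d_2$ it affects one row, and the polynomial can be read off for any number of layers. Second, they prove the two general theorems separately, one through a perturbation lemma for the zero eigenvalue and the other through Hurwitz determinants. Here both follow from the finiteness of $E$ and a limit in (4).

The tools are classical. Companion forms for rank-one feedback are standard in linear control (Kailath, 1980). Ran and Wojtylak (2021) express the polynomial governing $A+\tau uv^*$ through the moments $v^*A^ju$, and our sums $1,1,22$ are such moments. The product over pairs of roots is the cubic case of Orlando's formula (Gantmacher, 1959, Chapter XV). Lemma 4.2 is the usual argument for irreducible diagonally dominant matrices (Taussky, 1949). The equation $\eta g(z)=1$ and stability for small $\eta$ appear in Lemmas 2.9 and 2.11 of Bierkens and Ran (2014), and the vector $\ell$ is used by Blaser et al. (2026).

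Unstable nonnegative rank-one perturbations of singular $M$-matrices go back to Bierkens and Ran (2014). Anehila and Ran (2022) give examples on short weighted cycles, including ones that remain unstable for all large parameters. These are the nearest precedents for Examples 3.1 and 4.5. They use nonconstant row vectors, whereas differential TD requires both the row vector $e^\top$ and $Le=0$.

## 6 Conclusion

The instability of differential TD with a global clock can be seen by counting states. On a layered chain, the layer sizes determine the coefficients of a companion polynomial, and one large layer can push a pair of roots across the stability boundary. This gives the exact stability regions of Antrobius and Zhang (2026) with little computation. It also shows that taking $\eta$ large is not a general remedy. We do not claim that 13 states is the minimum, and we do not address almost sure divergence of the stochastic iterates, which Antrobius and Zhang leave open.

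## References

- J. Abounadi, D. Bertsekas, and V. S. Borkar (2001). Learning algorithms for Markov decision processes with average cost. *SIAM Journal on Control and Optimization* 40.
- B. Anehila and A. C. M. Ran (2022). A note on a conjecture concerning rank one perturbations of singular M-matrices. arXiv:2007.11453.
- D. Antrobius and S. Zhang (2026). On the divergence of differential temporal difference learning without local clocks. arXiv:2605.06874.
- J. Bierkens and A. Ran (2014). A singular M-matrix perturbed by a nonnegative rank one matrix has positive principal minors; is it D-stable? *Linear Algebra and its Applications* 457, 191–208.
- E. Blaser, J. Wang, and S. Zhang (2026). Almost sure convergence of differential temporal difference learning for average reward Markov decision processes. *AISTATS*, PMLR 300, 820–828.
- F. R. Gantmacher (1959). *The Theory of Matrices*, Volume 2. Chelsea.
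- T. Kailath (1980). *Linear Systems*. Prentice-Hall.
- A. C. M. Ran and M. Wojtylak (2021). Global properties of eigenvalues of parametric rank one perturbations for unstructured and structured matrices. *Complex Analysis and Operator Theory* 15, 44.
- O. Taussky (1949). A recurring theorem on determinants. *American Mathematical Monthly* 56.
- J. N. Tsitsiklis (1994). Asynchronous stochastic approximation and Q-learning. *Machine Learning* 16.
- Y. Wan, A. Naik, and R. S. Sutton (2021). Learning and planning in average-reward Markov decision processes. *ICML*.
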